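# Superconvergence for Stokes control problems with general convex constraints: second order on random partitions and sharp rates on fixed meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear-quadratic control problem for the Stokes equations on a convex polygon or polyhedron, with controls taking values in a closed convex set $K\subset\mathbb R^d$. The discrete controls are piecewise constant, and the Stokes solver is second order accurate in $L^2$. For a box $K$, Rösch and Vexler proved that a projection step yields the order $h^2$, under an assumption on the active set. We prove the order $h^2$ in mean square for every $K$, without such an assumption, when the control cells are drawn from an explicit random model with $O(h^{-d})$ cells on average. On arbitrary fixed partitions the error is $o(h)$ for every $K$, $O(h^{1+\alpha})$ if $\partial K$ is of class $C^{2,\alpha}$ with $0<\alpha\le1$, and $O(h^2)$ for polyhedra. Examples on uniform meshes show that the first rate and, for $\alpha<1$, the second cannot be improved.

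**Key words.** optimal control, Stokes equations, convex control constraints, superconvergence, post-processing, random partitions.

**AMS subject classifications.** 49M25, 65N30, 65C05

## 1. Introduction

We consider the numerical solution of the problem

$$\text{minimize}\quad J(v,q)=\frac12\|v-v_d\|_{L^2(\Omega)^d}^2+\frac\nu2\|q\|_{L^2(\Omega)^d}^2, \tag{1.1}$$

where the velocity $v$ solves

$$-\Delta v+\nabla p=f+q,\quad \nabla\cdot v=0\ \text{ in }\Omega,\qquad v=0\ \text{ on }\Gamma=\partial\Omega, \tag{1.2}$$

and the control satisfies

$$q(x)\in K\quad\text{for almost all }x\in\Omega. \tag{1.3}$$

Here $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded convex polygon or polyhedron, $f,v_d\in L^2(\Omega)^d$ and $\nu>0$. The set $K\subset\mathbb R^d$ is nonempty, closed and convex. Thus (1.3) includes bounds on the magnitude or the direction of the force $q$, as well as bounds on its components.

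Piecewise constant controls converge with order $h$, see Falk [7]. Two ways of reaching the order $h^2$ are well established. Hinze [10] leaves the control undiscretized. This works for every $K$, but it requires exact integrals of the projection of a finite element function onto $K$. Meyer and Rösch [16] keep piecewise constant controls and project the discrete adjoint state once, after the optimization.

Rösch and Vexler [18] extended the second approach to (1.1)–(1.3), and theirs is the result we improve. They assume that $K$ is a box, that the data are bounded, and that edge openings are below $2\pi/3$ if $d=3$. They also assume that the cells containing kinks of the optimal control have total measure $O(h)$. Later work covers nonconvex domains [2], nonconforming Stokes elements under reduced regularity [17], gradient schemes [6] and pointwise tracking [3]. These papers retain box constraints and a hypothesis on the cells cut by the boundary of the active set. We are not aware of a superconvergence result for a general convex set.

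The extension to general $K$ is in fact false on uniform meshes. We construct a convex body with $C^2$ boundary for which post-processing gains no power of $h$, although the cut cells have measure $O(h)$. For boundaries of class $C^{2,\alpha}$, $0<\alpha<1$, we show that the worst-case order is exactly $1+\alpha$. The cause is a resonance between the mesh and the curvature of $\partial K$.

Our main result is that a random choice of the control cells restores the order $h^2$, in mean square and with Gaussian tails, for every closed convex $K$. The form of the discrete problem and the projection step are unchanged. No hypothesis on the active set or on the edge openings is needed, and the constant in the estimate is independent of $K$. Unlike [2, 17], we treat only convex domains.

Several ideas come from elsewhere. The comparison with barycenter values is that of [16, 18]. The variance reduction is the one behind stratified sampling, see Haber [9], and our partitions are Matheron's dead leaves model, see [4]. Lemma 3.2 is a finite difference relative of the fact that truncation preserves bounded Hessians, see Savaré [19]. The dependence of the regularity of the projection on that of $\partial K$ is studied in [1, 11].

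Section 2 describes the discretization and states the theorems. Section 3 estimates the barycenter rule, and Section 4 derives the error bounds. The assumptions are verified for concrete schemes in Section 5. Section 6 constructs the examples.

## 2. Discretization and main results

Let $Q=L^2(\Omega)^d$, with norm $\|\cdot\|$ and inner product $(\cdot,\cdot)$. Let $S:Q\to Q$ map a right-hand side of the Stokes equations to the velocity. This operator is self-adjoint, and

$$\|Sg\|_{H^2(\Omega)}\le c\|g\|,\qquad \|Sg\|\le c\|g\|_{L^1(\Omega)}. \tag{2.1}$$

The first estimate holds on all convex polygons and polyhedra [5, 13]. The second follows by duality, since $H^2(\Omega)$ is embedded in $C(\bar\Omega)$.

Let $\Pi_K$ be the Euclidean projection onto $K$. The unique optimal control $\bar q$ is characterized by

$$\bar v=S(f+\bar q),\qquad \bar w=S(\bar v-v_d),\qquad \bar q=\Pi_K(-\bar w/\nu). \tag{2.2}$$

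In particular, $\bar q$ is continuous. For $0<h\le1$ we make two assumptions on the discretization.

**(A1)** $\mathcal T_h$ is a finite partition of $\Omega$, up to a null set, into measurable cells of positive measure and diameter at most $h$.

**(A2)** The discrete Stokes operator $S_h:Q\to Q$ is linear, and $\|S-S_h\|_{Q\to Q}\le c_Sh^2$.

The cells need not be shape regular or related to the mesh underlying $S_h$. The barycenter $x_T$ of a cell $T$ lies in $\Omega$ by convexity. For $x\in T$ we put

$$\tau_h(x)=x_T,\qquad (R_hg)(x)=g(x_T),\qquad (\pi_hg)(x)=\frac1{|T|}\int_Tg\,dy.$$

The discrete problem is to minimize $J(S_h(f+q_h),q_h)$ over all cellwise constant $q_h$ with values in $K$. Its unique solution satisfies

$$\bar v_h=S_h(f+\bar q_h),\qquad \bar w_h=S_h^*(\bar v_h-v_d),\qquad \bar q_h=\Pi_K(-\pi_h\bar w_h/\nu). \tag{2.3}$$

The post-processed control is $\tilde q_h=\Pi_K(-\bar w_h/\nu)$. We collect the four errors estimated in [18, Theorems 2.6–2.8] in

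$$\mathcal E_h=\|\bar q_h-R_h\bar q\|+\|\bar v_h-\bar v\|+\|\bar w_h-\bar w\|+\|\tilde q_h-\bar q\|,$$

and we set $D=\|f\|+\|v_d\|+\|\bar q\|$. In Sections 2–5, the letter $c$ denotes constants depending only on $\Omega$, $\nu$ and $c_S$.

For the main theorem, the problem (1.1)–(1.3) is fixed and the partition is random.

**(A3)** The random partition $\mathcal T_h$ satisfies (A1) almost surely, and $\tau_h$ is a measurable random field with two properties.

- There is a probability measure $\mu$ on $\{|y|\le h\}$ with mean zero such that $\tau_h(x)-x$ has law $\mu$ for almost every $x\in\Omega$ with $\operatorname{dist}(x,\Gamma)>h$.
- The restrictions of $\tau_h$ to Borel sets with mutual distances greater than $3h$ are jointly independent.

Proposition 5.1 provides such partitions with at most $ch^{-d}$ cells on average.

**THEOREM 2.1.** *Let (A2) and (A3) hold, and let $K$ be any nonempty closed convex set. Then*

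$$\big(\mathbb E\,\mathcal E_h^2\big)^{1/2}\le ch^2D. \tag{2.4}$$

*Moreover, for every $t\ge0$, with probability at least $1-2^de^{-t^2/2}$,*

$$\mathcal E_h\le c\,(h^2+t\,h^{1+d/2})\,D. \tag{2.5}$$

*The constant $c$ does not depend on $K$. Along $h=2^{-k}$, almost surely, $\mathcal E_h=O(h^2)$ if $d=3$, and $\mathcal E_h=O\big(h^2\sqrt{\log\log(1/h)}\big)$ if $d=2$.*

On fixed partitions the rate depends on $K$.

**THEOREM 2.2.** *Let (A2) hold. The following estimates are uniform over all partitions satisfying (A1).*

1. *For every nonempty closed convex $K$, we have $\mathcal E_h=o(h)$.*
2. *If $K$ has interior points and $\partial K$ is locally of class $C^{2,\alpha}$, $0<\alpha\le1$, then $\mathcal E_h=O(h^{1+\alpha})$.*
3. *If $K$ is a polyhedron, then $\mathcal E_h\le c\,L_Kh^2D$, where $L_K$ depends only on $K$.*

For a box, part 3 contains the three theorems of [18], without their hypotheses on the kinks, the edge openings and the boundedness of the data. The next theorem shows that part 1, and part 2 for $\alpha<1$, are sharp.

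**THEOREM 2.3.** *Let $\Omega=(0,1)^d$ be divided into cubes of side $1/n$, so that $h=\sqrt d/n$. Let $\omega$ be a positive function with $\omega(h)\to0$ and $\omega(h)/h\to\infty$ as $h\to0$. There exist a convex body $K$ with $C^2$ boundary, $\nu>0$, Lipschitz data $f,v_d$, a constant $c_0>0$ and a sequence $n_k\to\infty$ with the following properties.*

1. *For every family $S_h$ satisfying (A2), each of the four terms of $\mathcal E_h$ is at least $c_0h\,\omega(h)$ for $n=n_k$ and all large $k$.*
2. *The interface $\{x:-\bar w(x)/\nu\in\partial K\}$ is a compact $C^2$ hypersurface in $\Omega$. In particular, the cells meeting it have total measure $O(h)$.*
3. *If $\omega(h)=h^\alpha$ with $0<\alpha<1$, then $\partial K$ is of class $C^{2,\alpha}$.*

We do not know whether some deterministic family of partitions with $O(h^{-d})$ cells attains the order $h^2$ for all $K$ and all data.

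## 3. Results on the barycenter rule

In this section (A1) holds, $z\in H^2(\Omega)^d$ is arbitrary, and $M=\|z\|_{H^2(\Omega)}$. We extend $z$ to $\mathbb R^d$ with support in a fixed ball and with $\|z\|_{H^2(\mathbb R^d)}\le cM$. We put $q=\Pi_K(z)$ on $\mathbb R^d$.

Let $B_x$ be the closed ball with center $x$ and radius $\rho=\sqrt d\,h$. Define

$$m_1(x)=\max_{y\in B_x}|z(y)-z(x)|,\qquad m_2(x)=\min_{\ell\text{ affine}}\ \max_{B_x}|z-\ell|.$$

**LEMMA 3.1.** *We have*

$$\|m_k\|_{L^1(\mathbb R^d)}+\|m_k\|_{L^2(\mathbb R^d)}\le ch^kM,\qquad k=1,2, \tag{3.1}$$

$$|\pi_hz-R_hz|\le2m_2,\qquad |R_hq-q|\le m_1,\qquad |\pi_hq-q|\le m_1\quad\text{a.e. in }\Omega, \tag{3.2}$$

$$\|S(R_hq-q)\|\le c\|R_hq-\pi_hq\|_{L^1(\Omega)}+ch^2M. \tag{3.3}$$

*Proof.* Since $d\le3$, the scaled Sobolev inequality and the Bramble–Hilbert lemma give

$$m_2(x)^2\le ch^{4-d}\|\nabla^2z\|_{L^2(B_x)}^2,\qquad m_1(x)^2\le ch^{2-d}\|\nabla z\|_{L^2(B_x)}^2+ch^{4-d}\|\nabla^2z\|_{L^2(B_x)}^2.$$

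Integration in $x$ yields the $L^2$ bounds. The $L^1$ bounds follow because the supports lie in a fixed ball.

If $x\in T$, then $T\cup\{x_T\}\subset B_x$. Moreover, $\pi_h\ell=R_h\ell$ for affine $\ell$, and $\Pi_K$ is nonexpansive. This gives (3.2).

The bound for $m_1$, applied to $\psi=Sg$ in place of $z$, shows that $\|\psi-\pi_h\psi\|\le ch\|g\|$. Hence

$$|(\pi_hq-q,Sg)|=|(\pi_hq-q,\psi-\pi_h\psi)|\le ch^2M\|g\|.$$

Together with (2.1), this proves (3.3). ∎

**LEMMA 3.2.** *If $\varphi:\mathbb R^d\to\mathbb R$ is convex and $L$-Lipschitz, then*

$$\|\pi_h\varphi(z)-R_h\varphi(z)\|_{L^1(\Omega)}\le cLh^2M.$$

*Proof.* We may assume $\varphi(0)=0$, so that $\varphi(z)$ has compact support. With the unit vectors $e_i$, write

$$\Delta_\rho u(x)=\sum_{i=1}^d\big(u(x+\rho e_i)+u(x-\rho e_i)-2u(x)\big).$$

Fix $x\in\mathbb R^d$ and let $\ell$ realize $m_2(x)$. The function $u=\varphi\circ\ell$ is convex, so $\Delta_\rho u(x)\ge0$. If $x\in T$, we claim that

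$$0\le(\pi_hu-R_hu)(x)\le\Delta_\rho u(x). \tag{3.4}$$

The left inequality is Jensen's. Subtracting an affine function from $u$ changes neither side of the right inequality, so we may assume $u\ge0=u(x)$. The cell $T$ lies in the convex hull of the points $x\pm\rho e_i$. Therefore

$$(\pi_hu-R_hu)(x)\le\sup_Tu\le\max_{i,\pm}u(x\pm\rho e_i)\le\Delta_\rho u(x).$$

Since $|\varphi\circ\ell-\varphi(z)|\le Lm_2(x)$ on $B_x$, the function

$$\Delta_\rho(\varphi(z))+(4d+2)Lm_2$$

is nonnegative on $\mathbb R^d$. By (3.4), it dominates $|\pi_h\varphi(z)-R_h\varphi(z)|$ on $\Omega$. Its first term has integral zero over $\mathbb R^d$, so (3.1) finishes the proof. ∎

**LEMMA 3.3.** *In the three cases of Theorem 2.2, the quantity $\|R_hq-\pi_hq\|_{L^1(\Omega)}$ is, respectively, $o(h)$, $O(h^{1+\alpha})$, and at most $cL_Kh^2M$, uniformly over the partitions.*

*Proof.* *Case 1.* For $u\in W^{1,4}(\mathbb R^d)$, Morrey's inequality on $B_x$ and integration in $x$ give

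$$\|R_hu-\pi_hu\|_{L^4(\Omega)}\le ch\|\nabla u\|_{L^4(\mathbb R^d)}.$$

For $u\in C_c^\infty(\mathbb R^d)$ the left side is $O(h^2)$. By density it is $o(h)$ for each $u\in W^{1,4}(\mathbb R^d)$. This applies to the components of $q-\Pi_K(0)$, because $H^2\subset W^{1,4}$.

*Case 2.* Let $\mathbf n$ be the outer unit normal of $\partial K$. The map $(p,s)\mapsto p+s\,\mathbf n(p)$ is locally of class $C^{1,\alpha}$. By convexity, its differential is invertible for $s\ge0$. Hence the normal at the nearest boundary point is locally a $C^{1,\alpha}$ function on a neighborhood of $\mathbb R^d\setminus\operatorname{int}K$. A cut-off gives a compactly supported $N\in C^{1,\alpha}(\mathbb R^d)^d$ with

$$\Pi_K(\xi)=\xi-\operatorname{dist}(\xi,K)\,N(\xi)$$

on a ball containing the range of $z$. Thus $q=z-au$, where $a=\operatorname{dist}(z,K)$ and $u=N(z)$ are bounded.

The contribution of $z$ is $O(h^2)$ by Lemma 3.1. For the product we use

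$$\pi_h(au)-R_h(au)=\pi_h\big[(a-R_ha)(u-R_hu)\big]+(\pi_ha-R_ha)R_hu+(R_ha)(\pi_hu-R_hu).$$

With $C$ independent of the partition, the first term is bounded by $Cm_1^2$. The second is $O(h^2)$ in $L^1$ by Lemma 3.2, since $\operatorname{dist}(\cdot,K)$ is convex and 1-Lipschitz. Taylor expansion of $N$ at $R_hz$ bounds the third by $C(m_2+m_1^{1+\alpha})$. Now (3.1) gives the assertion.

*Case 3.* Each component $F$ of $\Pi_K$ is continuous and is affine on each chamber of a finite arrangement of hyperplanes $\{\ell_j=0\}$. Let $\varphi=C\sum_j|\ell_j|$. For large $C$, all jumps of the slope of $F+\varphi$ along generic lines are nonnegative, so $F+\varphi$ is convex. We apply Lemma 3.2 to $F+\varphi$ and to $\varphi$. ∎

On random partitions we estimate $S(R_hq-q)$ directly, in order to use cancellation between cells.

**LEMMA 3.4.** *Let (A3) hold and let $t\ge0$. With probability at least $1-2^de^{-t^2/2}$,*

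$$\|S(R_hq-q)\|\le c\,(h^2+t\,h^{1+d/2})M.$$

*Proof.* Put $X=R_hq-q$. By (3.2), $|X|\le m_1$, and the function $m_1$ is not random.

*The mean.* Let

$$m(x)=\int\big(q(x+y)-q(x)\big)\,d\mu(y).$$

Then $|m|\le m_1$. By (A3), $\mathbb EX=m$ almost everywhere in $\Omega$ outside the strip $\Gamma_h=\{x\in\Omega:\operatorname{dist}(x,\Gamma)\le h\}$.

Let $\psi\in H_0^1(\Omega)^d$ be extended by zero. Hardy's inequality gives $\|\psi\|_{L^2(\Gamma_h)}\le ch\|\nabla\psi\|$. Hence

$$|(\mathbb EX-m,\psi)|\le2\|m_1\|_{L^2}\|\psi\|_{L^2(\Gamma_h)}\le ch^2M\|\nabla\psi\|.$$

Next, $q\in H^1_{\rm loc}(\mathbb R^d)^d$ and $|\nabla q|\le|\nabla z|$. We write $q(x+y)-q(x)$ as an integral along the segment and translate the variable $x$. This gives

$$(m,\psi)=\int\!\!\int_0^1\!\!\int_{\mathbb R^d}\big(\nabla q(x)\,y\big)\cdot\big(\psi(x-sy)-\psi(x)\big)\,dx\,ds\,d\mu(y),$$

where the term with $\psi(x)$ could be inserted because $\int y\,d\mu=0$. Thus $|(m,\psi)|\le ch^2M\|\nabla\psi\|$. Taking $\psi=Sg$, we obtain

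$$\|S\,\mathbb EX\|\le ch^2M. \tag{3.5}$$

*The fluctuation.* For $j\in\mathbb Z^d$, let

$$C_j=\Omega\cap4h\big(j+[0,1)^d\big),\qquad Y_j=S\big((X-\mathbb EX)\mathbf 1_{C_j}\big).$$

The $Y_j$ are centered random elements of $Q$, and only finitely many are nonzero. By (2.1) and (3.1),

$$\|Y_j\|\le a_j:=ch^{d/2}\|m_1\|_{L^2(C_j)},\qquad A^2:=\sum_ja_j^2\le ch^{d+2}M^2.$$

Following a standard device for locally dependent sums [12], we divide the indices into $2^d$ classes according to $j$ modulo 2. Within one class the sets $C_j$ have mutual distances at least $4h$, so the $Y_j$ are independent. Their sum $Y$ satisfies $\mathbb E\|Y\|^2=\sum\mathbb E\|Y_j\|^2\le A^2$.

We use the bounded differences inequality [15]. It states that a function of independent variables which changes by at most $d_j$ with its $j$th argument exceeds its mean by more than $s$ with probability at most $\exp(-2s^2/\sum d_j^2)$. For $\|Y\|$ we may take $d_j=2a_j$, and so

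$$\mathbb P\big(\|Y\|>(1+t)A\big)\le e^{-t^2/2}.$$

Summing over the classes gives $\|S(X-\mathbb EX)\|\le2^d(1+t)A$ with the stated probability. We combine this with (3.5) and $h^{1+d/2}\le h^2$. ∎

## 4. Superconvergence estimates

The following lemma reduces all four errors to the quantity studied in Section 3.

**LEMMA 4.1.** *Let (A1) and (A2) hold, and put $\delta_h=\|S(R_h\bar q-\bar q)\|$. Then*

$$\|\bar q_h-R_h\bar q\|\le\nu^{-1/2}\delta_h+ch^2D,\qquad \mathcal E_h\le c\,(\delta_h+h^2D). \tag{4.1}$$

*Proof.* Let $z=-\bar w/\nu$. By (2.1), $M\le cD$. Put $\hat q=\Pi_K(\pi_hz)$. Lemma 3.1 gives

$$\|\hat q-R_h\bar q\|\le ch^2D,\qquad \|\hat q\|\le cD.$$

Set

$$e=\bar q_h-\hat q,\qquad r_1=S_h(f+\hat q)-\bar v,\qquad r_2=(S_h^*-S)(\bar v-v_d).$$

By (A2), $\|r_1\|\le\delta_h+ch^2D$ and $\|r_2\|\le ch^2D$. Equations (2.2) and (2.3) imply

$$\bar v_h-\bar v=S_he+r_1,\qquad \bar w_h-\bar w=S_h^*(\bar v_h-\bar v)+r_2. \tag{4.2}$$

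The projection satisfies $|\Pi_K\xi-\Pi_K\xi'|^2\le(\xi-\xi')\cdot(\Pi_K\xi-\Pi_K\xi')$. Since $e$ is cellwise constant, it follows that

$$\nu\|e\|^2\le(\bar w-\bar w_h,e)=-\|S_he\|^2-(r_1,S_he)-(r_2,e).$$

Young's inequality yields

$$\nu\|e\|^2+\|S_he\|^2\le\|r_1\|^2+\nu^{-1}\|r_2\|^2.$$

This proves the first estimate. The second follows from (4.2) and $\|\tilde q_h-\bar q\|\le\nu^{-1}\|\bar w_h-\bar w\|$. ∎

*Proof of Theorem 2.1.* Lemma 3.4 with $z=-\bar w/\nu$ and Lemma 4.1 give (2.5). Integration of this tail bound gives (2.4). For $h=2^{-k}$ we take $t=2\sqrt{\log k}$. The exceptional probabilities are at most $2^dk^{-2}$, and the Borel–Cantelli lemma yields the almost sure rates. ∎

*Proof of Theorem 2.2.* Combine Lemma 4.1, estimate (3.3) and Lemma 3.3, with $z=-\bar w/\nu$. ∎

## 5. Verification of the assumptions

Assumption (A2) is the usual $L^2$ velocity estimate. It follows from $H^2$ regularity and duality for the standard inf-sup stable pairs, such as the Taylor–Hood and MINI elements on shape regular meshes [8]. It also holds for the stable and stabilized schemes admitted in [18], see Lemma 3.2(i) there. Every finite element mesh of size $h$ satisfies (A1).

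To obtain (A3), let $W$ be the open axis-parallel cube centered at the origin with side $l=h/\sqrt d$. Draw independent uniform points $y_1,y_2,\dots$ from a box containing $\Omega+W$ until the cubes $y_i+W$ cover $\Omega$. The cells are those of the sets

$$T_i=\big(\Omega\cap(y_i+W)\big)\setminus\bigcup_{j<i}(y_j+W) \tag{5.1}$$

that have positive measure. They are finite unions of polytopes and depend neither on $K$ nor on the data. Their coupling to the state equation requires only the integrals of the velocity basis functions over them.

**PROPOSITION 5.1.** *The partition (5.1) satisfies (A3). Its expected number of cells is at most $4^d|\Omega+W|\,l^{-d}\le ch^{-d}$.*

*Proof.* Take a Poisson process on $\mathbb R^d\times(0,\infty)$ with intensity $l^{-d}\,dy\,ds$. A point $(y,s)$ represents the cube $y+W$, arriving at time $s$. Its visible part is what remains after removing all earlier cubes. Almost surely the visible parts partition $\mathbb R^d$. The centers lying in a fixed box, listed in order of arrival, are independent and uniform. So the trace of this partition on $\Omega$ has the law of (5.1).

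Divide $y+W$ into $2^d$ equal subcubes. If each of them contains an earlier center in its interior, then $y+W$ is completely covered. Hence a cube added at time $s$ has a nonempty visible part with probability at most $2^d\exp(-s/2^d)$. By the Mecke formula [14, Chapter 4], the expected number of visible parts meeting $\Omega$ is at most

$$|\Omega+W|\,l^{-d}\int_0^\infty2^de^{-s/2^d}\,ds=4^d|\Omega+W|\,l^{-d}.$$

In particular, this number is almost surely finite. Since $\operatorname{diam}W=h$, (A1) holds.

The first cube covering $x$ lies within distance $h$ of $x$. Every cube meeting it has its center within distance $3h/2$ of $x$. Thus $\tau_h(x)$ is determined by the Poisson points with $|y-x|\le3h/2$, which gives the independence in (A3).

Finally, if $\operatorname{dist}(x,\Gamma)>h$, the cell of $x$ is an entire visible part. The law of $\tau_h(x)-x$ is then independent of $x$ by translation invariance. It has mean zero by invariance under $y\mapsto-y$. ∎

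## 6. Examples with slow convergence

This section proves Theorem 2.3. We perturb a ball so that its projection oscillates with the period of the mesh. Vectors are written for $d=3$. For $d=2$, third components and the factor $\chi(y_3/y_2)$ are omitted.

*Step 1: a family of convex bodies.* Fix $\chi\in C_c^\infty(-1,1)$ with $\chi=1$ on $[-3/4,3/4]$. For $\lambda\in[1/2,1]$ and $b\in C^2(\mathbb R)$ supported in $\operatorname{supp}\chi$, let

$$\sigma_b(y)=|y|\big(\lambda+b(y_1/y_2)\,\chi(y_3/y_2)\big)\quad\text{if }y_2>0,\qquad \sigma_b(y)=\lambda|y|\quad\text{otherwise}.$$

We assume $\|b\|_{C^2}\le\eta_0$, where $\eta_0>0$ is small and depends only on $\chi$. Then, for $y\ne0$, $\sigma_b(y)$ is positive and its Hessian is positive definite on $y^\perp$.

Consequently $\sigma_b$ is the support function of a convex body $K_b$ with $0\in\operatorname{int}K_b$. The restriction of $\nabla\sigma_b$ to the unit sphere is a diffeomorphism onto $\partial K_b$, and its inverse is the outer normal [20, Section 2.5]. Thus $\partial K_b$ is of class $C^2$, $C^{2,\alpha}$ or $C^\infty$ whenever $b$ is. The projection $\Pi_b$ onto $K_b$ satisfies

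$$\Pi_b\big(y+\nabla\sigma_b(y)\big)=\nabla\sigma_b(y),\qquad y\ne0, \tag{6.1}$$

and every point outside $K_b$ has the form $y+\nabla\sigma_b(y)$.

For two such functions $b,\tilde b$ we have

$$\sup_\xi|\Pi_b\xi-\Pi_{\tilde b}\xi|\le\sup_{y\ne0}|\nabla\sigma_b(y)-\nabla\sigma_{\tilde b}(y)|\le C_\chi\|b-\tilde b\|_{C^1}, \tag{6.2}$$

where $C_\chi$ denotes constants depending only on $\chi$. If $\xi$ belongs to both bodies, there is nothing to prove. Otherwise, by symmetry, let $\xi=y+\nabla\sigma_{\tilde b}(y)$ and put $\xi'=y+\nabla\sigma_b(y)$. Then $(I-\Pi_{\tilde b})\xi=y=(I-\Pi_b)\xi'$. Since $I-\Pi_b$ is nonexpansive, $|\Pi_b\xi-\Pi_{\tilde b}\xi|\le|\xi-\xi'|$.

We next compute the first component $F_b(s)$ of $\Pi_b(s,2,0)$ for $s\in[0,1]$. Put $g(t)=\sqrt{1+t^2}\,(\lambda+b(t))$. For $y=y_2(t,1,0)$ with $y_2>0$ we have $\nabla\sigma_b(y)=(g',g-tg',0)$. With $y_2=2-g+tg'>0$, the equation $y+\nabla\sigma_b(y)=(s,2,0)$ becomes

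$$s=Z_b(t):=2t+(1+t^2)^{3/2}b'(t).$$

For small $\eta_0$, we have $1\le Z_b'\le3$ and $Z_b^{-1}([0,1])\subset(-3/4,3/4)$. By (6.1), $F_b(s)=g'(t)$ at $t=Z_b^{-1}(s)$. This can be written as

$$F_b(s)=H_b\big(s,Z_b^{-1}(s)\big),\qquad H_b(s,t)=\frac{t(\lambda+b(t))}{\sqrt{1+t^2}}+\frac{s-2t}{1+t^2}. \tag{6.3}$$

Define $\kappa_b(s)=-(1+t^2)^{3/2}\,\partial_tH_b(s,t)$ at $t=Z_b^{-1}(s)$. For $b=0$ we find $\kappa_0=2\sqrt{1+t^2}-\lambda\ge1$. After decreasing $\eta_0$, we therefore have $\kappa_b\ge1/2$ on $[0,1]$.

*Step 2: one resonant perturbation.* Fix a smooth $b$ with $\|b\|_{C^2}<\eta_0$. Put $\varepsilon=h\,\omega(h)$ and

$$\beta(t)=\frac{\varepsilon}{2\pi n}\,\chi(t)\sin\big(2\pi nZ_b(t)\big),\qquad \tilde b=b+\beta.$$

For all $n$ beyond a threshold depending on $b$, the bound $Z_b'\le3$ gives

$$\|\beta^{(j)}\|_{L^\infty}\le C_\chi\,\varepsilon\,n^{j-1},\qquad 0\le j\le3. \tag{6.4}$$

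Since $\varepsilon n\to0$, the function $\tilde b$ is admissible for large $n$. By (6.2),

$$\sup|\Pi_{\tilde b}-\Pi_b|\le c_1\varepsilon, \tag{6.5}$$

where $c_1$ depends only on $\chi$.

Let $t=Z_b^{-1}(s)$ and $\tilde t=Z_{\tilde b}^{-1}(s)$. The expansions below are for $n\to\infty$ and are uniform in $s\in[0,1]$. From

$$Z_b(\tilde t)-Z_b(t)=-(1+\tilde t^2)^{3/2}\beta'(\tilde t)$$

we first get $\tilde t-t=O(\varepsilon)$. Since $\|\beta''\|_{L^\infty}\to0$ and $\chi=1$ near $t$, it follows that $\beta'(\tilde t)=\varepsilon Z_b'(t)\cos(2\pi ns)+o(\varepsilon)$. Therefore

$$\tilde t-t=-\varepsilon(1+t^2)^{3/2}\cos(2\pi ns)+o(\varepsilon).$$

As $H_{\tilde b}-H_b=O(\varepsilon/n)$, formula (6.3) yields

$$F_{\tilde b}(s)-F_b(s)=\varepsilon\,\kappa_b(s)\cos(2\pi ns)+o(\varepsilon). \tag{6.6}$$

*Step 3: the error of the barycenter rule.* Choose an open cube $\Omega_0$ with closure in $\Omega$, so large that

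$$\tfrac12|\Omega_0|-2c_1|\Omega\setminus\Omega_0|>\tfrac13.$$

Take $\Phi\in C_c^\infty(\Omega)$ with $\Phi=x_2^2/2-2x_1$ on $\Omega_0$, and set $z=(\partial_2\Phi,-\partial_1\Phi,0)$. This field is divergence free and equals $(x_2,2,0)$ on $\Omega_0$.

By Sard's theorem we can fix $\lambda\in[1/2,1]$ as a regular value of $|z|$. By compactness, there is $\eta\in(0,\eta_0)$ such that $z$ is transversal to $\partial K_b$ whenever $\|b\|_{C^2}\le\eta$.

Write $G_h(b)=R_h\Pi_b(z)-\pi_h\Pi_b(z)$. For $b$ and $\tilde b$ as in Step 2, three facts hold.

- Lemma 3.3 with $\alpha=1$ gives $\|G_h(b)\|_{L^1}=O(h^2)=o(\varepsilon)$.
- By (6.5), $|G_h(\tilde b)-G_h(b)|\le2c_1\varepsilon$ on every cell.
- On cells contained in $\Omega_0$, the first component of $G_h(\tilde b)-G_h(b)$ is at most $-\varepsilon/2+o(\varepsilon)$. This follows from (6.6), because $\kappa_b$ is uniformly continuous, and $\cos(2\pi nx_2)$ has mean zero on each cell and equals $-1$ at its barycenter.

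For all large $n$ we conclude that

$$\|G_h(\tilde b)\|_{L^1}\le3c_1\varepsilon,\qquad \int_\Omega G_h(\tilde b)\cdot e_1\,dx\le-\frac\varepsilon3. \tag{6.7}$$

*Step 4: the set $K$ and the data.* Start with $b_0=0$. Given $b_{k-1}$, apply Step 2 with $n=n_k$ to obtain $\varepsilon_k$, $\beta_k$ and $b_k=b_{k-1}+\beta_k$. Choose $n_k$ so large that (6.4), (6.5) and (6.7) hold, that $\|\beta_k\|_{C^2}\le2^{-k}\eta$, and that for $k\ge2$

$$n_k\ge2n_{k-1},\qquad \varepsilon_k\le\varepsilon_{k-1}/k.$$

Let $b=\sum_k\beta_k$ and $K=K_b$. Then $b\in C^2$ and $\|b\|_{C^2}\le\eta$. If $\omega(h)=h^\alpha$ with $0<\alpha<1$, then (6.4) and the geometric growth of $n_k$ give

$$|b''(t)-b''(t')|\le C\sum_k\min\big(n_k^{-\alpha},\,n_k^{1-\alpha}|t-t'|\big)\le C|t-t'|^\alpha.$$

This proves part 3 of the theorem.

For $\nu>0$, to be fixed below, put

$$\bar q=\Pi_K(z),\qquad f=-\bar q,\qquad v_d=-\nu\Delta z.$$

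Then (2.2) holds with $\bar v=0$ and $\bar w=-\nu z$, so $\bar q$ is optimal. The data are Lipschitz, and transversality gives part 2.

From now on $n=n_k$ and $\varepsilon=\varepsilon_k$, with $k$ large. By (6.5), $\sup|\Pi_b-\Pi_{b_k}|\le c_1\sum_{j>k}\varepsilon_j=o(\varepsilon)$. Hence (6.7) and (3.3) imply

$$\Big|\int_\Omega(R_h\bar q-\bar q)\cdot e_1\,dx\Big|\ge\frac\varepsilon4,\qquad \delta_h\le c_2\varepsilon. \tag{6.8}$$

The constant $c_2$ is independent of $\nu$, since $z$ and $K$ are.

*Step 5: the lower bounds.* Take $\Psi\in C_c^\infty(\Omega)$ with $\Psi=x_2$ on a neighborhood of $\operatorname{supp}z$. Put

$$\psi=(\partial_2\Psi,-\partial_1\Psi,0),\qquad \phi=\Delta^2\psi.$$

Then $S^2\phi=\psi$, we have $\psi=e_1$ near $\operatorname{supp}z$, and $\operatorname{supp}\phi$ has positive distance from $\operatorname{supp}z$. Since $0\in K$, the control $\bar q$ vanishes outside $\operatorname{supp}z$. For small $h$, the integral in (6.8) therefore equals $(R_h\bar q-\bar q,\psi)$.

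Fix $\nu$ so large that $\nu^{-1/2}c_2\|\psi\|\le1/8$. By (A2), $\bar w_h-\bar w=S^2(\bar q_h-\bar q)+O(h^2)$ in $Q$. Using (4.1), (6.8) and $h^2=o(\varepsilon)$, we obtain

$$|(\bar w_h-\bar w,\phi)|\ge|(R_h\bar q-\bar q,\psi)|-\|\bar q_h-R_h\bar q\|\,\|\psi\|-O(h^2)\ge\frac\varepsilon{10}. \tag{6.9}$$

This is the lower bound for $\|\bar w_h-\bar w\|$. The second identity in (4.2) gives the one for $\|\bar v_h-\bar v\|$.

For the controls, let $u_h=-(\bar w_h-\bar w)/\nu$. By (4.1) and (6.8), $\|u_h\|=O(h)$. For small $h$, the functions $z$, $\pi_hz$, $\bar q$ and $R_h\bar q$ vanish on $\operatorname{supp}\phi$. On this set, therefore,

$$\tilde q_h-\bar q=\Pi_K(u_h),\qquad \bar q_h-R_h\bar q=\Pi_K(\pi_hu_h).$$

The body $K$ contains a ball of some radius $r>0$ about the origin, so $|\Pi_K\xi-\xi|\le|\xi|^2/r$ for all $\xi$. Since also $\|\phi-\pi_h\phi\|=O(h)$, we find

$$(\tilde q_h-\bar q,\phi)=(u_h,\phi)+O(h^2),\qquad (\bar q_h-R_h\bar q,\phi)=(u_h,\phi)+O(h^2).$$

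By (6.9), both expressions have modulus at least $\varepsilon/(20\nu)$ for large $k$. This proves part 1 and completes the proof of Theorem 2.3. ∎

## References

[1] S. S. Akmal, N. M. Nam, and J. J. P. Veerman, *On a convex set with nondifferentiable metric projection*, arXiv:1412.0058.

[2] T. Apel, A. Rösch, and G. Winkler, *Optimal control in nonconvex domains: a priori discretization error estimates*, RICAM-Report 2005-17.

[3] N. Behringer, D. Meidner, and B. Vexler, *Finite element error estimates for optimal control problems with pointwise tracking*, arXiv:1802.02918.

[4] C. Bordenave, Y. Gousseau, and F. Roueff, *The dead leaves model: a general tessellation modeling occlusion*, Adv. Appl. Probab., 38 (2006), pp. 31–46.

[5] M. Dauge, *Stationary Stokes and Navier–Stokes systems on two- or three-dimensional domains with corners I*, SIAM J. Math. Anal., 20 (1989), pp. 74–97.

[6] J. Droniou, N. Nataraj, and D. Shylaja, *The gradient discretisation method for optimal control problems, with super-convergence for non-conforming finite elements and mixed-hybrid mimetic finite differences*, arXiv:1608.01726.

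[7] R. Falk, *Approximation of a class of optimal control problems with order of convergence estimates*, J. Math. Anal. Appl., 44 (1973), pp. 28–47.

[8] V. Girault and P.-A. Raviart, *Finite Element Methods for Navier–Stokes Equations*, Springer, Berlin, 1986.

[9] S. Haber, *A modified Monte-Carlo quadrature*, Math. Comp., 20 (1966), pp. 361–368.

[10] M. Hinze, *A variational discretization concept in control constrained optimization: the linear-quadratic case*, Comput. Optim. Appl., 30 (2005), pp. 45–61.

[11] R. B. Holmes, *Smoothness of certain metric projections on Hilbert space*, Trans. Amer. Math. Soc., 184 (1973), pp. 87–100.

[12] S. Janson, *Large deviations for sums of partly dependent random variables*, Random Structures Algorithms, 24 (2004), pp. 234–248.

[13] R. B. Kellogg and J. E. Osborn, *A regularity result for the Stokes problem in a convex polygon*, J. Funct. Anal., 21 (1976), pp. 397–431.

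[14] G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, 2017.

[15] C. McDiarmid, *On the method of bounded differences*, in Surveys in Combinatorics 1989, Cambridge University Press, pp. 148–188.

[16] C. Meyer and A. Rösch, *Superconvergence properties of optimal control problems*, SIAM J. Control Optim., 43 (2004), pp. 970–985.

[17] S. Nicaise and D. Sirch, *Optimal control of the Stokes equations: conforming and non-conforming finite element methods under reduced regularity*, Comput. Optim. Appl., 49 (2011), pp. 567–600.

[18] A. Rösch and B. Vexler, *Superconvergence in finite element methods for the optimal control problem of the Stokes equations*, RICAM-Report 2005-13.

[19] G. Savaré, *On the regularity of the positive part of functions*, Nonlinear Anal., 27 (1996), pp. 1055–1074.

[20] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, 2014.
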